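# Strategy-proof Budgeting with Finite Ballots: A Threshold at Square-Root Utilities and a Tight Welfare Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The budgeting mechanism of Wagner and Meir chooses a tax and its division among $m$ public goods from ballots that are vectors of real numbers. We determine how much of its welfare survives when the set of ballots must be finite, however large. We work with their power utilities, in which per-capita spending $z$ on a good is worth a multiple of $z^p$ and a tax $t$ costs $t^q$, for $0<p<q<1$. The value of money is common and known, and strategy-proofness must be exact.

If $p\le 1/2$, finite ballots give a $1-\epsilon$ fraction of the optimal welfare, with payments $O(1/n)$ for $n$ agents. If $p>1/2$, a constant fraction is lost in the worst case already with two agents and four goods. For $p>1/2$ and $n\ge m^{1-p}$, the best worst-case fraction is
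$$\Theta(m^{-\kappa}),\qquad \kappa=\frac{p^2q(1-q)(2p-1)}{(q-p)(pq+p-q)}.$$
The impossibility results allow lotteries, arbitrary payments and finite interactive protocols. The matching mechanism is deterministic and has vanishing payments.

## 1 Introduction

A community of $n$ agents must choose a tax $t$ and a division $x$ of the revenue among $m$ public goods. Wagner and Meir [17] ask each agent for her favorite pair $(x,t)$, recover her utility function from first-order conditions, and select the social optimum. Suitably transformed VCG payments provide the incentives, and these payments vanish in large populations.

This procedure reads ballots to infinite precision, whereas an actual ballot is filled in with whole dollars or percentages. One would expect that a fine enough ballot, with adjusted rules and payments, makes the difference negligible. Whether this is so depends on how quickly the returns to public spending diminish, as Table 1 shows.

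| Utility of spending $z^p$ | Size of the instance | Best guarantee | Theorem |
|---|---|---|---|
| $p\le 1/2$ | all $n,m$ | arbitrarily close to $1$ | 4.4 |
| $p>1/2$ | $n\ge2$, $m\ge4$ | at most $1-\epsilon_0$ | 5.1 |
| $p>1/2$ | $n\ge m^{1-p}$ | $\Theta(m^{-\kappa})$ | 4.5, 5.4 |

*Table 1. The fraction of optimal welfare that strategy-proof mechanisms with finite ballots can guarantee in the model of Section 2. The constant $\epsilon_0>0$ and those in $\Theta$ depend only on $p,q$.*

### 1.1 Motivation and Main Results

A stated aim of [17] is to make elicitation realistic, which is why agents report a favorite budget and not a utility function. We ask how far this can be taken. With real-valued ballots, the optimum in our setting is implementable. Without incentive constraints, finite ballots approach it by rounding. Any loss therefore comes from imposing finiteness and strategy-proofness together.

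**Contribution and paper structure.** Section 3 shows that a finite mechanism is a sum of two kinds of terms. One kind depends on a single agent. The other is a monotone vote that moves the outcome along a fixed direction. Our results determine how much welfare such sums can produce.

In Section 4 we draw the directions from a totally skewed stable law. For $p\le1/2$, the resulting votes reproduce the optimal tax and allocation to any accuracy. For $p>1/2$, we combine votes on single goods with votes on Gaussian directions and obtain the guarantee $\Omega(m^{-\kappa})$.

Section 5 contains the impossibility results. The main one is that, for $p>1/2$ and $n\ge m^{1-p}$, no finite mechanism improves on this guarantee by more than a constant factor. The bound does not depend on the number of ballots. For $p=2/3$ and $q=3/4$, for instance, the best guarantee is $\Theta(m^{-4/5})$.

### 1.2 Modeling Approach

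**Utilities.** The power family is the example that opens Section 5 of [17], taken in the per-capita form adopted there. It lets us vary the curvature of benefits and of the tax separately, and both matter. With a linear tax disutility the problem would split into $m$ one-dimensional problems. Accordingly, $\kappa\to0$ as $q\to1$.

**The value of money.** We fix the coefficient of money, called $\alpha_{i,f}$ in [17], at $1$. The payment in [17] divides by the reported coefficient, while the incentive argument treats it as the true one. This issue does not arise when the coefficient is known, and the mechanism is then a Groves mechanism. Our impossibility results carry over to any larger type space. Our constructions are claimed only for this one.

**Follow-up questions.** A ballot may be a complete strategy in a finite game tree. The impossibility results thus cover any bounded number of adaptive questions with finitely many possible answers.

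### 1.3 Further Related Literature

Blumrosen, Nisan and Segal [3] and Blumrosen and Feldman [2] study dominant-strategy mechanisms with finitely many messages. In their single-parameter settings the expected loss vanishes as the number of messages grows. Separations between truthful and non-truthful communication are known for combinatorial auctions [1, 14]. These concern valuations of finite precision, where enough bits always suffice to run VCG. Cembrano et al. [5] study the welfare of truthful budget aggregation under $\ell_1$ utilities, without taxes or payments.

Several of our tools come from elsewhere. The decomposition in Section 3 is an analogue, with payments, of Gibbard's decomposition into unilateral and duple game forms [7]. Representing $\ell_r$ norms by stable variables is classical [4], and Li [11] used totally skewed ones to sketch nonnegative data. Theorem 5.1 adapts the second-derivative test for isometric embeddings [10].

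The closest mathematical precedent for our tight bound is the computation of the distortion of $\ell_r^m$ in $L_\rho$ for $2<r<\rho$. It rests on Rosenthal's spaces and related inequalities [15, 9, 6]; see [13] for an account. We borrow its comparison between sparse and dense vectors. That theory concerns linear maps and a fixed moment, whereas we must handle arbitrary monotone votes and single-agent terms, and our exponent is different. The tail inequality we use is proved with Hoffmann-Jørgensen's stopping-time method [8].

## 2 Model and Preliminaries

Let $\Delta^m$ be the probability simplex in $\mathbb R^m$, with vertices $e_j$ and center $\mathbf u=\mathbf 1/m$. Fix $0<p<q<1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p$ and $q$.

### 2.1 Preferences

A *budget decision* is a pair $(x,t)\in\Delta^m\times[0,\infty)$. There is no external budget. An agent of type $\alpha_i\in\Delta^m$ who pays $P_i$ in addition to the tax has utility
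$$\sum_{j=1}^m\alpha_{i,j}(x_jt)^p-f(t+P_i),\qquad f(t)=\operatorname{sgn}(t)|t|^q .$$

We describe a decision by the vector $y$ with $y_j=(x_jt)^p$. Every $y\in\mathbb R^m_+$ arises in this way. The *valuation* of type $\alpha$ is then
$$v_\alpha(y)=\alpha\cdot y-c(y),\qquad c(y)=f(t)=\|y\|_{1/p}^{q/p},$$
and $c$ is strictly convex. As in [17], welfare counts the tax but not the payments $P_i$. Welfare per capita is therefore $v_{\bar\alpha}(y)$, where $\bar\alpha$ is the mean type.

Put
$$r=\frac1{1-p},\qquad \rho=\frac q{q-p}.$$
Then $1<r<\rho$ and $q/p=\rho/(\rho-1)$. Also, $r\le2$ exactly when $p\le1/2$, and $m^{-p}\le\|\alpha\|_r\le1$ on $\Delta^m$. Hölder's inequality $\alpha\cdot y\le\|\alpha\|_r\|y\|_{1/p}$ and its equality case give the following.

**Observation 2.1.** There is $C_0=C_0(p,q)>0$ such that
$$W(\alpha):=\max_{y\ge0}v_\alpha(y)=C_0\|\alpha\|_r^\rho .$$
The unique maximizer is $\nabla W(\alpha)=\rho C_0\|\alpha\|_r^{\rho-r}(\alpha_j^{r-1})_j$. Moreover,
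$$v_\alpha(y)\ge0\quad\Longrightarrow\quad \|y\|_{1/p}\le\|\alpha\|_r^{\rho-1}\ \text{ and }\ \alpha\cdot y\le\|\alpha\|_r^\rho. \tag{1}$$

When $p>1/2$ we have $p\rho>1$, and we define
$$\zeta=\frac{p\rho(2p-1)}{p\rho-1}=\frac{pq(2p-1)}{pq+p-q},\qquad \kappa=\zeta\Big(\frac\rho r-1\Big).$$
This is the $\kappa$ of the abstract. Direct calculation gives
$$2p-1<\zeta<p,\qquad (m^{\zeta-2p})^{p\rho}=m^{\zeta-p\rho}. \tag{2}$$

**Example 2.2 (Running example).** For $p=2/3$ and $q=3/4$ we have $r=3$, $\rho=9$, $\zeta=2/5$ and $\kappa=4/5$. The optimal welfare is proportional to $(\sum_j\bar\alpha_j^3)^3$.

## 3 Mechanisms

**Definition 3.1 (Finite mechanisms).** A *finite mechanism* gives each agent a finite set $A_i$ of ballots and a strategy $\sigma_i:\Delta^m\to A_i$. It maps each ballot profile to a lottery over decisions and payments, under which $c(y)$ and each $f(t+P_i)$ are integrable.

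- It is *incentive compatible* (IC) if $\sigma_i(\alpha_i)$ maximizes the expected utility of type $\alpha_i$ against $\sigma_{-i}(\alpha_{-i})$, for all $i$, $\alpha_i$ and $\alpha_{-i}$.
- It is *DSIC* if this holds against all ballots of the others.
- It *guarantees* $\gamma$ if $\mathbb E\,v_{\bar\alpha}(y)\ge\gamma W(\bar\alpha)$ at every type profile.

Let $\Gamma(n,m)\in[0,1]$ be the supremum of the guarantees of finite IC mechanisms.

We prove impossibility under IC, and our constructions are DSIC. Call a map $z:\Delta^m\to\mathbb R^m$ *monotone* if $(z(\alpha)-z(\beta))\cdot(\alpha-\beta)\ge0$ for all $\alpha,\beta$.

**Lemma 3.2.** *Suppose a finite IC mechanism guarantees $\gamma$. Then there is a map $y:(\Delta^m)^n\to\mathbb R^m_+$ that, at every profile, satisfies $v_{\bar\alpha}(y)\ge\gamma W(\bar\alpha)$ and*
$$y(\alpha_1,\dots,\alpha_n)\equiv\sum_i z_i(\alpha_i)+\sum_{\nu\in\mathcal V}\phi_\nu(\nu\cdot\alpha_1,\dots,\nu\cdot\alpha_n)\,\nu \pmod{\mathbb R\mathbf 1}. \tag{3}$$
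*Here $\mathcal V\subset\mathbf 1^\perp\setminus\{0\}$ is finite, each $z_i$ is monotone, and each $\phi_\nu:\mathbb R^n\to\mathbb R$ is nondecreasing in every argument. The functions $z_i$ and $\phi_\nu$ are Borel and take finitely many values.*

The proof is in the appendix. We call the terms of the second sum *votes*. The form (3) persists when agents are merged into groups whose members share a type. The mean $\bar\alpha$ is then weighted by group size.

## 4 Budgeting by One-Dimensional Votes

### 4.1 Ballots and Payments

**Definition 4.1.** A map $Y:\Delta^m\to\mathbb R^m$ is *votable* if it is a uniform limit of finite sums $\sum_l\psi_l(\nu_l\cdot\alpha)\nu_l$, where $\nu_l\in\mathbb R^m$ and each $\psi_l$ is continuous and nondecreasing.

Nonnegative combinations of votable maps are votable.

**Lemma 4.2.** *Let $Y\ge0$ be votable, with $v_\alpha(Y(\alpha))\ge\gamma W(\alpha)$ on $\Delta^m$. For every $\epsilon>0$ there are a finite set $A$ and a constant $B$ with the following property. For every $n$, some deterministic anonymous DSIC mechanism with ballot set $A$ guarantees $\gamma-\epsilon$ and has $|P_i|\le B/n$.*

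*Proof.* Choose a finite sum as in Definition 4.1 that is within $\eta$ of $Y$ in every coordinate. By piecewise linear interpolation we may take the $\psi_l$ to be Lipschitz.

For a mesh $h>0$, type $\alpha_i$ submits the ballot $\xi_i$ with $\xi_{i,l}=h\lfloor\nu_l\cdot\alpha_i/h\rfloor$. Let $A$ be the finite set of ballots that arise from types. With $\bar\xi$ the mean ballot, output
$$y=2\eta\mathbf 1+\sum_l\psi_l(\bar\xi_l)\,\nu_l .$$
For small $h$, independent of $n$, we have $Y(\bar\alpha)\le y\le Y(\bar\alpha)+4\eta\mathbf 1$. So $y$ is feasible. Since $c$ is locally Lipschitz and $W$ is bounded away from zero, a small $\eta$ gives the guarantee $\gamma-\epsilon$.

We charge the single-parameter payment [12] in each vote and invert $f$ as in [17]. Fix the ballots of the others, and define the nondecreasing functions
$$\varphi_l(s)=\psi_l\Big(\frac1n\Big(h\lfloor s/h\rfloor+\sum_{i'\ne i}\xi_{i',l}\Big)\Big).$$
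Fix a reference ballot $\xi^0\in A$, and let $t^0$ be the tax that results if $i$ submits it. Define $P_i$ by
$$f(t+P_i)=f(t^0)+\sum_l\Big[\xi_{i,l}\varphi_l(\xi_{i,l})-\xi^0_l\varphi_l(\xi^0_l)-\int_{\xi^0_l}^{\xi_{i,l}}\varphi_l(s)\,ds\Big].$$
Up to terms that do not depend on her ballot, the utility of agent $i$ is
$$-\sum_l\int_{\xi_{i,l}}^{\nu_l\cdot\alpha_i}\big(\varphi_l(s)-\varphi_l(\xi_{i,l})\big)\,ds .$$
This is never positive, and it is zero for the prescribed ballot. Hence the mechanism is DSIC.

Each $\varphi_l$ varies by $O(1/n)$ over the bounded range in question, so each bracket is $O(1/n)$. Changing one ballot moves $y$ by $O(1/n)$, so $f(t)-f(t^0)=O(1/n)$ too. As $t$ is bounded and $f^{-1}$ is locally Lipschitz, $P_i=O(1/n)$. ∎

### 4.2 Choosing the Directions

**Lemma 4.3.** *For $1<s\le2$ and $b>1$, the map $\alpha\mapsto\nabla\|\alpha\|_s^b$ is votable.*

*Proof.* There is a random variable $Z$ with $\mathbb Ee^{\lambda Z}=e^{\lambda^s}$ for all $\lambda\ge0$, and with $\mathbb E|Z|^{s'}<\infty$ for $0<s'<s$. It is an $s$-stable variable totally skewed to the left, or a Gaussian if $s=2$ [16, Section 1.2]. Its positive part $Z_+$ is nonzero and has moments of all orders.

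Let $\nu$ consist of $m$ independent copies of $Z$. For $\alpha\ge0$, comparing Laplace transforms shows that $\nu\cdot\alpha$ is distributed as $\|\alpha\|_sZ$. Therefore
$$\mathbb E(\nu\cdot\alpha)_+^b=\|\alpha\|_s^b\;\mathbb EZ_+^b .$$

On bounded subsets of $\mathbb R_+^m$, the gradient of the integrand is dominated by a multiple of $\|\nu\|_1\max_j(\nu_j)_+^{b-1}$. This is integrable by Hölder's inequality. Hence $\nabla\|\alpha\|_s^b$ is a fixed positive multiple of $\mathbb E[(\nu\cdot\alpha)_+^{b-1}\nu]$. By the strong law of large numbers in the separable Banach space $C(\Delta^m;\mathbb R^m)$, this expectation is a uniform limit of sample averages. ∎

**Theorem 4.4.** *If $p\le1/2$, then $\Gamma(n,m)=1$ for all $n,m$. Every guarantee $1-\epsilon$ is achieved by deterministic anonymous DSIC mechanisms with $|P_i|\le B/n$, where $B$ and the ballot set do not depend on $n$.*

*Proof.* Here $1<r\le2$, so $\nabla W$ is votable by Lemma 4.3. Apply Lemma 4.2 with $\gamma=1$. ∎

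**Theorem 4.5.** *If $p>1/2$, then $\Gamma(n,m)\gtrsim m^{-\kappa}$ for all $n,m$. This is achieved by deterministic anonymous DSIC mechanisms with $|P_i|\le B/n$, where $B$ and the ballot set do not depend on $n$.*

*Proof.* Put $a=m^{-p}$ and $k=m^\zeta$, and define
$$Y^1=a^{\rho-r}(\alpha_j^{r-1})_j,\qquad Y^2=(\alpha_j^{\rho-1})_j,\qquad Y^3=\|\alpha\|_2^{2p\rho-2}\alpha .$$
The first two are votable using the directions $e_j$. The third is votable by Lemma 4.3. Each satisfies $c(Y^l)\le\alpha\cdot Y^l$:

- We have $\|Y^1\|_{1/p}=a^{\rho-r}\|\alpha\|_r^{r-1}\le\|\alpha\|_r^{\rho-1}$. Hence $c(Y^1)=\|Y^1\|_{1/p}^{1+1/(\rho-1)}\le\|Y^1\|_{1/p}\|\alpha\|_r=\alpha\cdot Y^1$.
- Since $q<1$, we have $c(Y^2)\le\|Y^2\|_{q/p}^{q/p}=\sum_j\alpha_j^\rho=\alpha\cdot Y^2$.
- Interpolation between $\ell_1$ and $\ell_2$ gives $\|\alpha\|_{1/p}\le\|\alpha\|_2^{2-2p}$. Hence $\|Y^3\|_{1/p}\le\|\alpha\|_2^{2p(\rho-1)}$, and $c(Y^3)\le\|\alpha\|_2^{2p\rho}=\alpha\cdot Y^3$.

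Take $Y=(Y^1+Y^2+Y^3)/6$. Convexity and homogeneity of $c$ give
$$v_\alpha(Y)\ge\tfrac13\big(\tfrac12-2^{-q/p}\big)G,\qquad G=a^{\rho-r}\|\alpha\|_r^r+\|\alpha\|_\rho^\rho+\|\alpha\|_2^{2p\rho}.$$

Define $b$ by $\|\alpha\|_r^r=kb^r$, so that $m^{-\kappa}\|\alpha\|_r^\rho=kb^\rho$. By Lemma 4.2 it suffices to prove $G\ge kb^\rho$.

If $b\le a$, the first term of $G$ is at least $kb^\rho$. Suppose $b>a$. Since $2<r<\rho$, Hölder's inequality implies that $\sum_j\alpha_j^\rho\ge kb^\rho$ or $\sum_j\alpha_j^2\ge kb^2$. In the first case we are done. In the second, (2) gives
$$\|\alpha\|_2^{2p\rho}\ge(ka^2)^{p\rho}(b/a)^{2p\rho}=ka^\rho(b/a)^{2p\rho}\ge kb^\rho. \qquad ∎$$

## 5 Limits of Finite Ballots

Throughout this section $p>1/2$, so that $2<r<\rho$.

### 5.1 Two Agents and Four Goods

Near an edge of the simplex, the optimal outcome barely reacts to a shift of interest between two goods that nobody values much. We show that this leaves no room for the votes that make different goods interact at the center of the simplex.

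**Theorem 5.1.** *If $p>1/2$, there is $\epsilon_0=\epsilon_0(p,q)>0$ such that $\Gamma(n,m)\le1-\epsilon_0$ for all $n\ge2$ and $m\ge4$.*

*Proof.* We may assume $m=4$. Indeed, restrict the types to four goods, cancel all other spending, and adjust $P_i$ so that $t+P_i$ is unchanged. This preserves IC and does not lower welfare.

Take $y$ from Lemma 3.2 for a mechanism with guarantee $\gamma\ge0$. Merge the agents into two groups, with types $\alpha,\beta$ and weights $\omega,1-\omega\in[1/3,2/3]$. Put
$$y^*(\alpha,\beta)=\nabla W(\omega\alpha+(1-\omega)\beta),\qquad \delta=\sup\|y-y^*\|_\infty .$$
It suffices to prove $\delta\ge\delta_0(p,q)>0$. To see this, consider the pairs $(\bar\alpha,y)$ with $v_{\bar\alpha}(y)\ge0$ and $\|y-\nabla W(\bar\alpha)\|_\infty\ge\delta_0/2$. They form a compact set by (1), and $v_{\bar\alpha}(y)/W(\bar\alpha)<1$ on this set.

Scale each $\nu\in\mathcal V$ so that $\max_j\nu_j-\min_j\nu_j=1$. Put
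$$d=e_1-e_2,\qquad d'=e_3-e_4,\qquad \eta_\nu=\min(|\nu\cdot d|,|\nu\cdot d'|).$$
Let $J_{\nu,\tau}\ge0$ be the jump of $s\mapsto\phi_\nu(s,s)$ at $\tau$. Define $\Sigma=\sum\eta_\nu^2J_{\nu,\tau}$. The sum is over the pairs $(\nu,\tau)$ for which the plane $\nu\cdot\alpha=\tau$ contains a type with all coordinates at least $1/5$.

*Step 1: $\Sigma+\delta\gtrsim1$.* We have
$$W(\mathbf u+sd+s'd')=C_0\big(A(s)+A(s')\big)^{\rho/r},\qquad A(s)=(\tfrac14+s)^r+(\tfrac14-s)^r .$$
Since $A'(0)=0$, $A''(0)>0$ and $\rho/r>1$, it follows that $\partial_d^2\partial_{d'}^2W(\mathbf u)>0$.

Fix a smooth probability density $\chi$ on $\Delta^4$, supported in a small closed ball around $\mathbf u$. Choose the ball so that on it this derivative is positive and all coordinates are at least $1/5$. Define
$$\Lambda(F)=-\iint d\cdot F(\alpha,\beta)\;\partial_d\partial_{d'}\chi(\alpha)\;\partial_{d'}\chi(\beta)\,d\alpha\,d\beta .$$
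Three integrations by parts give $\Lambda(y^*)\gtrsim1$. Also $|\Lambda(y)-\Lambda(y^*)|\lesssim\delta$. The functional $\Lambda$ vanishes on multiples of $\mathbf 1$ and on the terms $z_i$ of (3).

Consider a vote with direction $\nu$, and choose $o=e_j-e_{j'}$ with $\nu\cdot o=1$. A function of $\nu\cdot\alpha$ is constant along $d-(\nu\cdot d)o$. Inside the integral we may therefore replace $\partial_d$ by $(\nu\cdot d)\partial_o$, and likewise for $d'$. This gives
$$\Lambda(\phi_\nu\nu)=-(\nu\cdot d)^2(\nu\cdot d')^2\iint\phi_\nu(\nu\cdot\alpha,\nu\cdot\beta)\,\partial_o^2\chi(\alpha)\,\partial_o\chi(\beta)\,d\alpha\,d\beta .$$
The factor $(\nu\cdot d)^2(\nu\cdot d')^2$ is at most $\eta_\nu^2$. The integral is bounded in absolute value by a constant times the oscillation of $\phi_\nu$ over the support. By monotonicity, this oscillation is at most the total of the jumps $J_{\nu,\tau}$ counted in $\Sigma$. Thus $|\Lambda(y)|\lesssim\Sigma$, which completes the step.

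*Step 2: $\epsilon\Sigma\lesssim\epsilon^{r-1}+\delta$ for $0<\epsilon\le1/10$.* For an ordering $(j,j',l,l')$ of the goods and $\epsilon'\in\{\epsilon,10\epsilon\}$, put
$$\alpha^l(s)=(1-\epsilon')\big((1-s)e_j+se_{j'}\big)+\epsilon'e_l ,$$
and define $\alpha^{l'}(s)$ in the same way. Consider the 48 tests
$$Q=\int_0^1(e_l-e_{l'})\cdot\big(y(\alpha^l,\alpha^l)-y(\alpha^{l'},\alpha^{l'})\big)\,ds .$$
Coordinates $l$ and $l'$ of both types are at most $10\epsilon$. The formula for $\nabla W$ therefore gives $Q\lesssim\epsilon^{r-1}+\delta$.

Every term of (3) contributes a nonnegative amount to $Q$. A jump contributes at least $J_{\nu,\tau}|\nu_l-\nu_{l'}|$ times the measure of the set of $s$ for which its plane strictly separates $\alpha^l(s)$ from $\alpha^{l'}(s)$. It remains to find, for each jump counted in $\Sigma$, a test to which it contributes at least $\epsilon\eta_\nu^2J_{\nu,\tau}$.

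Put $h=\nu-\tau\mathbf 1$, so that the plane is $h\cdot\alpha=0$. Relabel the goods so that $h_1\le h_2\le h_3\le h_4$. Then $h_4-h_1=1$, $h_1\le-1/5$ and $h_4\ge1/5$. Any three goods include the support of $d$ or of $d'$, so $h_3-h_1\ge\eta_\nu$ and $h_4-h_2\ge\eta_\nu$.

- If $h_3\ge2\epsilon$, use the ordering $(1,3,4,2)$ with $\epsilon'=\epsilon$. The function $(1-\epsilon)((1-s)h_1+sh_3)$ has slope at most $1$, and its range contains $[-\epsilon,\epsilon]$. Separation occurs when its value lies in $(-\epsilon h_4,-\epsilon h_2)$. The contribution is at least $\epsilon(h_4-h_2)^2J_{\nu,\tau}$.
- If $h_2\le-2\epsilon$, apply the same argument to $-h$.
- Otherwise $|h_2|,|h_3|<2\epsilon$. Use the ordering $(2,3,4,1)$ with $\epsilon'=10\epsilon$. Separation occurs for every $s$, and the contribution is at least $J_{\nu,\tau}$.

The two steps give $1\lesssim\epsilon^{r-2}+\delta/\epsilon$. Since $r>2$, fixing a small enough $\epsilon$ yields $\delta\gtrsim1$. ∎

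### 5.2 Many Goods

In the hard profile, everyone shares an interest in $k$ random goods, and each group also has many random interests of its own. The single-agent terms cannot tell shared interests from the others. The votes can, but a vote that responds strongly here must also respond to a single shared good or to a widely spread interest. In those profiles, a large response would cost more than it is worth.

Let $H_K$ be the sum of $K$ independent, uniformly random vertices $e_j$. We need two probabilistic lemmas, both proved in the appendix.

**Lemma 5.2.** *Always $\|H_K\|_r\ge K^{1/r}$. If $K\le2m$, then $\mathbb E\|H_K\|_r^\rho\lesssim K^{\rho/r}$.*

**Lemma 5.3.** *Let $V$ be uniform on a list of $m$ reals with sum zero, and let $S_K$ be the sum of $K$ independent copies of $V$. Let $I$ be $(\tau,\infty)$ or $[\tau,\infty)$, with $\tau\ge0$, and put*
$$T(b,K)=\mathbb E\big[bS_K\,\mathbb 1\{bS_K\in I\}\big].$$
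*Let $D,k$ be positive integers, let $a>0$, and suppose $w:=ak\le1/32$. Put $K_j=4^jk$. Then*
$$T(a,k)\le k\,T(2Da,1)+C_D\,m\,w^{D-1}T(\tfrac12,1)+C_D\sum_{j\ge0:\ 2^jw\le1}(2^jw)^{D-1}\,T\Big(\frac1{2K_j},K_j\Big), \tag{4}$$
*where $C_D$ depends only on $D$.*

**Theorem 5.4.** *If $p>1/2$ and $n\ge m^{1-p}$, then $\Gamma(n,m)\asymp m^{-\kappa}$.*

*Proof.* By Theorem 4.5, we need only bound $\Gamma$ from above, and we may assume that $m$ is large. Take $y$ from Lemma 3.2 for a mechanism with guarantee $\gamma\ge0$. Then (1) applies at every profile. Set
$$N=\lceil m^p\rceil,\quad a=\frac1{2N},\quad k=\lceil m^\zeta\rceil,\quad w=ak\asymp m^{\zeta-p},\quad g=\lfloor m/N\rfloor .$$
Since $\zeta<p$, we can fix an integer $D=D(p,q)>2p\rho+1$ such that $mw^{D-1}\lesssim m^{-p\rho}$. By (2), for large $m$,
$$k\le N,\quad g\le\min(n,N),\quad \frac m2\le gN\le m,\quad w\le\frac1{32},\quad 2Da\le\frac12,\quad \frac k{w^2}\le m .$$
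Merge the agents into $g$ groups whose sizes differ by at most one. Their weights lie in $[1/(2g),2/g]$. From now on, $i$ indexes groups.

*Step 1: a family of profiles.* Give each group an independent background type
$$\beta_i=\mathbf u+a\big(H^{(i)}_N-N\mathbf u\big)=\tfrac12\mathbf u+aH_N^{(i)} .$$
Coordinatewise, $\bar\beta\le\mathbf u+\frac2m\sum_iH^{(i)}_N$. Lemma 5.2 therefore gives
$$\mathbb E\|\bar\beta\|_r^\rho\lesssim m^{-p\rho}. \tag{5}$$

For $K\le m$ and $b>0$ with $bK\le1/2$, draw a common shift $s=b(H_K-K\mathbf u)$ independently of the background. Each $\beta_i+s$ is a valid type. Define the *response*
$$R(b,K)=\mathbb E\big[s\cdot y(\beta_1+s,\dots,\beta_g+s)\big].$$
The mean type $\bar\alpha=\bar\beta+s$ satisfies $s\le\bar\alpha\le\bar\beta+bH_K$. Since $y\ge0$, we obtain from (1), (5) and Lemma 5.2 that
$$R(b,K)\le\mathbb E\|\bar\alpha\|_r^\rho\lesssim m^{-p\rho}+b^\rho K^{\rho/r}. \tag{6}$$

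As $s\perp\mathbf 1$, formula (3) splits $R$ into a part $R^z$ from the single-agent terms and a part $R^\phi$ from the votes. Because $\mathbb Es=0$,
$$R^z(b,K)=\sum_i\mathbb E\big[s\cdot(z_i(\beta_i+s)-z_i(\beta_i))\big]\ge0 .$$
Hence (6) also bounds $R^\phi$. The next two steps prove a much smaller bound than (6) at $(b,K)=(a,k)$.

*Step 2: $R^\phi(a,k)\lesssim km^{-p\rho}$.* Put
$$\psi_\nu(x)=\mathbb E\,\phi_\nu(\nu\cdot\beta_1+x,\dots,\nu\cdot\beta_g+x),$$
so that $R^\phi(b,K)=\sum_\nu\mathbb E[(\nu\cdot s)\,\psi_\nu(\nu\cdot s)]$. Here $\nu\cdot s$ is distributed as $bS_K$, with $V$ a uniformly random coordinate of $\nu$.

The function $\psi_\nu$ is nondecreasing and takes finitely many values. It is thus a constant plus a nonnegative combination of indicators of upper half-lines. The constant contributes nothing. A half-line $I$ with a negative endpoint can be replaced by $-I^c$ if $V$ is replaced by $-V$, because $\mathbb E[X\mathbb 1_I(X)]=\mathbb E[-X\mathbb 1_{I^c}(X)]$ for centered $X$.

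Consequently $R^\phi$ is a nonnegative combination of functions $T$ from Lemma 5.3, with coefficients that do not depend on $(b,K)$. It therefore satisfies (4). Every $K_j$ in (4) is at most $k/w^2\le m$, so (6) applies to each term on the right:
$$R^\phi(a,k)\lesssim km^{-p\rho}+mw^{D-1}+\sum_{j:\ 2^jw\le1}(2^jw)^{D-1}K_j^{-p\rho}.$$
Now $K_j^{-p\rho}=(2^jw)^{-2p\rho}(a^2k)^{p\rho}$. Since $D-1>2p\rho$, the geometric sum is at most a constant times $(a^2k)^{p\rho}$. By (2), this is of order $km^{-p\rho}$.

*Step 3: $R^z(a,k)\lesssim km^{-p\rho}$.* Consider an auxiliary profile of *independent* types
$$\alpha_i'=\mathbf u+a\big(H^{(i)}_{N+k}-(N+k)\mathbf u\big).$$
Each $\alpha_i'$ is distributed as $\beta_i+s$. The $N+k$ draws that make up $\beta_i+s$ are exchangeable, so
$$R^z(a,k)=\frac k{N+k}\sum_i\mathbb E\big[(\alpha_i'-\mathbf u)\cdot z_i(\alpha_i')\big].$$

The $i$th expectation is at most $\mathbb E[(\alpha'_i-\mathbf u)\cdot y(\alpha_1',\dots,\alpha_g')]$. Indeed, the other single-agent terms contribute zero to the latter, by independence. Each vote contributes a nonnegative amount: given the other types, $\phi_\nu$ is a nondecreasing function of the centered variable $\nu\cdot\alpha_i'$.

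Coordinatewise, $\sum_i(\alpha'_i-\mathbf u)\le2g\bar\alpha'$. The proof of (5) applies to $\bar\alpha'$ as well, since $g(N+k)\le2m$. By (1) and $g\le N$,
$$R^z(a,k)\le\frac{2gk}N\,\mathbb E\|\bar\alpha'\|_r^\rho\lesssim km^{-p\rho}.$$

*Step 4: welfare.* At the profile with $(b,K)=(a,k)$,
$$v_{\bar\alpha}(y)=v_{\bar\beta}(y)+s\cdot y\le W(\bar\beta)+s\cdot y .$$
By (5) and Steps 2 and 3, the expected welfare is at most a constant times $km^{-p\rho}$.

On the other hand, $\bar\beta\ge\mathbf u/2$ implies $\bar\alpha\ge aH_k$. By Lemma 5.2, $W(\bar\alpha)\gtrsim k^{\rho/r}m^{-p\rho}$ at every realization. Hence $\gamma\lesssim k^{1-\rho/r}\asymp m^{-\kappa}$. ∎

**Example 5.5 (Running example, cont.).** For $p=2/3$ and $q=3/4$, the hard profile has about $m^{1/3}$ groups. Each cares about roughly $m^{2/3}$ goods of its own and $m^{2/5}$ shared ones. The optimal welfare is at least of order $m^{6/5-6}$. A rule of the form (3) that never has negative welfare obtains only $O(m^{2/5-6})$ in expectation.

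## 6 Concluding Remarks

For power utilities with a common known value of money, infinite precision can be dispensed with for all numbers of goods exactly when $p\le1/2$. Above this threshold, and for $n\ge m^{1-p}$, the best guarantee has order $m^{-\kappa}$. Lotteries, finite interaction and large payments improve on our deterministic one-round mechanism by at most a constant factor.

**Future Directions.** Our impossibility results concern exact incentive compatibility and worst-case welfare. For $p>1/2$, we have not settled whether three goods already force a loss, nor the order of $\Gamma(n,m)$ when $n<m^{1-p}$. It would also be useful to bound the ballot size in Theorem 4.4, and to locate the threshold when different goods have different exponents.

## A Deferred Proofs

### Proof of Lemma 3.2

Discard the ballots that no type uses. Write $\tilde y$ for the orthogonal projection of the expected outcome onto $\mathbf 1^\perp$. Against fixed ballots of the others, the expected utility of a ballot of agent $i$ is an affine function of $\alpha_i\in\Delta^m$ with gradient $\tilde y$.

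For every agent, every choice of the others' ballots, and every two of her ballots with different gradients, take the hyperplane on which the two affine functions agree. Keep those that meet the relative interior of $\Delta^m$. These finitely many hyperplanes cut the interior into open convex *cells*. A common facet of two cells is a *wall*.

Choose one normal $\nu\in\mathbf 1^\perp$ for each class of parallel hyperplanes, and let $\mathcal V$ be the set of these normals. The hyperplanes with normal $\nu$ divide the interior into *$\nu$-slabs*.

*Step 1: one agent.* Fix the others' ballots. Two ballots with different gradients are strictly ranked, in the same way, throughout a cell. So all ballots that are optimal somewhere in the cell have the same gradient. Changing one agent at a time, we see that when all types lie in cells, $\tilde y$ depends only on those cells.

An agent's optimal utility is convex and continuous in her type, and it is affine on each cell. Hence, when she crosses a wall $F$ in the direction of its normal $\nu$, the vector $\tilde y$ changes by $\lambda_i(F;C_{-i})\,\nu$ with $\lambda_i(F;C_{-i})\ge0$. Here $C_{-i}$ lists the cells of the others.

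*Step 2: two agents.* Let agent $i$ cross a wall $F$ with normal $\nu$, from $C_i^-$ to $C_i^+$. Let agent $l\ne i$ cross a wall $F'$ with normal $\nu'$, from $C_l^-$ to $C_l^+$. Keep all other cells fixed. The total change does not depend on the order of the crossings, so
$$\big[\lambda_i(F;C_l^+)-\lambda_i(F;C_l^-)\big]\nu=\big[\lambda_l(F';C_i^+)-\lambda_l(F';C_i^-)\big]\nu'. \tag{7}$$
If $\nu\ne\nu'$, both brackets vanish. Two cells in the same $\nu$-slab are joined by a generic segment, which crosses only walls with other normals. Therefore $\lambda_i(F;\cdot)$ depends only on the $\nu$-slabs of the other agents.

If $\nu=\nu'$, the right side of (7) thus depends on $F$ only through the hyperplane $H$ that contains it. So the functions $\lambda_i(F;\cdot)$, for different walls $F\subset H$, differ by constants. Subtracting the minimum of each, we can write
$$\lambda_i(F;\cdot)=\ell_i(F)+\mu_{i,H}(\cdot),\qquad \ell_i(F)\ge0,\quad\mu_{i,H}\ge0 .$$

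*Step 3: integration.* Fix $\nu$, and consider the grid of $n$-tuples of $\nu$-slabs. The numbers $\mu_{i,H}(\cdot)$ assign increments to its edges. By (7), the signed increments sum to zero around every square. They are therefore the increments of a function $\phi_\nu$ on the grid, and this function is nondecreasing.

The remainder $\tilde y-\sum_\nu\phi_\nu\nu$ changes by $\ell_i(F)\nu$ when $i$ crosses a wall $F$ with normal $\nu$, whatever the other cells are. It thus has the form $\sum_iz_i(C_i)$.

Along a generic segment from $\alpha\in C$ to $\beta\in C'$, every jump of $z_i$ has a nonnegative inner product with $\beta-\alpha$. Hence $(z_i(C')-z_i(C))\cdot(\beta-\alpha)\ge0$. By continuity, this holds for all $\alpha$ and $\beta$ in the closures of $C$ and $C'$.

*Step 4: the remaining types.* Fix a point $\alpha^0$ in some cell. Assign to each $\alpha\in\Delta^m$ the cell that contains $(1-\epsilon)\alpha+\epsilon\alpha^0$ for all small $\epsilon>0$. The $\nu$-slab of this cell is a nondecreasing function of $\nu\cdot\alpha$, with each threshold assigned to the side containing $\nu\cdot\alpha^0$. This extends $z_i$ to a monotone map on $\Delta^m$, and $\phi_\nu$ to a nondecreasing function on $\mathbb R^n$.

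Given a profile, perturb all its types in this way. The expected outcome takes finitely many values, so some value occurs along a sequence $\epsilon\downarrow0$. Define $y$ at the profile to be that value. Then (3) holds. By convexity of $c$, the expected outcome satisfies the welfare guarantee at each perturbed profile. The guarantee passes to the limit by continuity. ∎

### Proof of Lemma 5.2

The entries of $H_K$ are nonnegative integers with sum $K$, which gives the first claim.

Let $M_l$ be the number of draws equal to the $l$th draw. Then $\|H_K\|_r^r=\sum_{l=1}^KM_l^{r-1}$. Since $\rho/r>1$, Jensen's inequality gives
$$\mathbb E\|H_K\|_r^\rho\le K^{\rho/r}\,\mathbb EM_1^{(r-1)\rho/r}.$$
The variable $M_1-1$ is binomial with mean at most $2$, so the last expectation is bounded. ∎

### Proof of Lemma 5.3

Write $X=aS_k=\sum_{l=1}^kX_l$, where the $X_l$ are independent copies of $aV$. We may assume $T(a,k)>0$. Put
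$$\mu=\mathbb E|X|=2\,\mathbb EX_+>0,\qquad \lambda=\frac\mu{\max(\mu,\tau)} .$$
By Jensen's inequality, the positive part of any fixed subsum of $X$ has expectation at most $\mu/2$.

*Step 1.* We show that
$$T(a,k)\le k\,T(2Da,1)+2D^D\mu\lambda^{D-1}. \tag{8}$$
This is immediate if $\mu\ge\tau$. Suppose $\mu<\tau$, and put $x=\tau/(2D)$.

The event that some $X_l$ exceeds $x$ contributes to $T(a,k)$ at most
$$\sum_l\mathbb E\big[\mathbb 1\{X_l>x\}\big(X_l+(X-X_l)_+\big)\big]\le k\Big(1+\frac\mu{2x}\Big)\mathbb E\big[X_1\mathbb 1\{X_1>x\}\big].$$
Since $1+\mu/(2x)\le2D$, this is at most $k\,T(2Da,1)$.

For the complementary event, follow the partial sums of $X$. Say that a *climb* is completed when the partial sum first rises by at least $x$ above its value at the end of the previous climb. The first climb starts at time zero. By Doob's maximal inequality and independence, each successive climb is completed by time $k$ with conditional probability at most $\mu/(2x)=D\lambda$.

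If all $X_l\le x$, each completed climb gains less than $2x$. With fewer than $D$ climbs we would then have $X<(2D-1)x<\tau$. So $X\in I$ forces $D$ climbs, at the end of which the partial sum is below $\tau$. The positive part of the remaining sum has conditional expectation at most $\mu/2$. This event therefore contributes at most
$$(D\lambda)^D(\tau+\mu/2)\le2D^D\mu\lambda^{D-1},$$
which proves (8).

*Step 2.* We bound $\mu\lambda^{D-1}$ by one of the remaining terms of (4).

Suppose first that $\lambda<32w$. Then $\mu<\tau$. Since $T(a,k)>0$, we have $w\max V\ge\tau$, and so $\frac12\max V>\tau$. The maximum is drawn with probability at least $1/m$, which gives $T(\frac12,1)\ge\tau/m\ge\mu/m$. Thus
$$\mu\lambda^{D-1}\le(32w)^{D-1}\,m\,T(\tfrac12,1).$$

Otherwise, choose $j\ge0$ with $32\cdot2^jw\le\lambda<64\cdot2^jw$. In particular $2^jw\le1$. For independent copies $A_1,\dots,A_L$ of a centered variable, symmetrization, Khintchine's inequality and the Cauchy–Schwarz inequality give
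$$\mathbb E\Big|\sum_lA_l\Big|\ge\frac14\,\mathbb E\Big(\sum_lA_l^2\Big)^{1/2}\ge\frac{\sqrt L}4\,\mathbb E|A_1| .$$
Apply this to $L=4^j$ copies of $S_k$. For the centered variable $X'=S_{K_j}/(2K_j)$ we obtain
$$\mathbb EX'_+\ge\frac\mu{16\cdot2^jw}\ge\frac{2\mu}\lambda=2\max(\mu,\tau).$$
Hence $T(\frac1{2K_j},K_j)\ge\mathbb EX'_+-\tau\ge\mu$, and
$$\mu\lambda^{D-1}\le(64\cdot2^jw)^{D-1}\,T\Big(\frac1{2K_j},K_j\Big).$$

All terms of (4) are nonnegative. In both cases, (8) therefore gives (4) with $C_D=2D^D64^{D-1}$. ∎
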